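# Worst-Case Posterior Rates for Innovation Laws with Poles or Zeros in Non-linear Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a non-linear autoregression whose prior satisfies the Kullback-Leibler mass condition at rate $\epsilon_n$, with no other restriction on the autoregression function. For two classes of true densities, we find how fast the posterior must learn the innovation law, in Kolmogorov distance up to a shift. For the beta$(\alpha,\beta)$ density with $\alpha\le\beta$ and $\alpha+\beta<2$, and priors that keep the innovation law away from point masses, the rate is $\epsilon_n^{\min(1,2\alpha/\beta)}$. For the density proportional to $x^me^{-x^2/2}$ with $m\ge2$ even, and priors that bound the $(m+1)$st derivative of the innovation density, it is $\epsilon_n^{\min(1,4/(m+1))}$. For $\epsilon_n=n^{-\gamma}$, $0<\gamma<1/2$, we construct priors showing that neither rate can be improved.

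*AMS* (2000) *subject classification.* Primary 62G20; secondary 60E10, 62M05.

*Keywords and phrases.* Indecomposable law, lower bound, Markov process, posterior convergence rate, stability of decompositions.

## 1 Introduction

Let $\{X_n; n=0,1,\ldots\}$ be a real Markov process with transition density $f(y|x)=g(y-\psi(x))$, where $\psi$ is measurable and $g$ is a Lebesgue density. The law of $X_0$ is fixed. Let $\Pi$ be a prior for $f=(\psi,g)$ under which both functions are jointly measurable. We write P and E for probability and expectation under the true value $(\psi_0,g_0)$, so that $e_i=X_i-\psi_0(X_{i-1})$ are i.i.d. with density $g_0$. A capital letter such as $G$ denotes both a law and its distribution function. Since a constant can be moved between $\psi$ and $g$, we use the loss

$$d(G,G_0)=\inf_a\sup_x|G(x+a)-G_0(x)|.$$

The posterior *contracts at rate* $\delta_n$ if $\Pi(d(G,G_0)>M_n\delta_n|X_0,\ldots,X_n)\to0$ in probability for every $M_n\to\infty$.

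Put $R_n(f)=\prod_{i=1}^nf(X_i|X_{i-1})/g_0(e_i)$ and $I_n=\int R_n\,d\Pi$. The *prior mass condition* requires that $\epsilon_n\to0$ and, for large $n$,

$$n\epsilon_n^2\ge\log n,\qquad \Pi\{f:-n^{-1}\mathrm E\log R_n(f)\le\epsilon_n^2\}\ge e^{-n\epsilon_n^2}.\tag{1.1}$$

For a stationary process, this quantifies the Kullback-Leibler property.

Ghosal and Tang (2006) carried the martingale method of Walker (2004) over to Markov processes. Their Remark 2.4 observes that, if $g$ is not a shift of $g_0$, then $f(\cdot|x)$ is separated from the truth uniformly in $x$, whatever $\psi$ may be. This suggests that $g$ can be learned with no control on the complexity of $\psi$. We ask how fast. The rate theorems of Ghosal and van der Vaart (2007), Xing (2008) and Martin and Hong (2012) do not answer this, because their covering conditions concern the whole transition density.

Averaging over $\psi$ turns shifts of $g$ into convolutions $g*\mu$, so the question concerns approximate factors of $G_0$. A law is *indecomposable* if, in each of its factorizations, one factor is a point mass. The indecomposability of our two examples and the qualitative stability of factorizations are classical. Linnik and Ostrovskii (1977) give an account of this theory, including Sapogov's logarithmic stability bound for the normal law. Related identifiability questions arise in deconvolution with unknown noise (Butucea and Matias, 2005; Delaigle and Hall, 2016).

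The contribution of this article is the exact exponents. Theorems 2.1 and 2.2 give stability inequalities, which appear to be new, and the resulting posterior rates. Theorem 2.3 and Examples 3.1 and 3.2 show that these rates are attained. In the examples, $\psi$ and $g$ are independent under the prior, and $\psi=\psi_0$ may have prior probability $0.99$. If that probability were one, the rate would be $\epsilon_n$. Example 3.3 shows that the smoothness assumption in Theorem 2.2 cannot be dropped.

## 2 Main Results

The letters $c$ and $C$ denote positive constants that may change from line to line. Let $\mathcal N_\eta$, $\eta>0$, be the set of laws giving mass at most $1-\eta$ to every interval of length $\eta$. Let $\mathcal S_{m,L}$ be the set of densities, or their laws, for which $g^{(m)}$ is $L$-Lipschitz. Both classes are convex and are preserved by convolution with any law.

Define
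$$D(Q,G_0)=\sup_I\big|\sqrt{Q(I)}-\sqrt{G_0(I)}\big|,$$
where $I$ runs over all intervals, bounded or not. If $D(Q,G_0)\le\epsilon$, then

$$Q(I)\le2G_0(I)+2\epsilon^2,\quad G_0(I)\le2Q(I)+2\epsilon^2,\quad |Q(I)-G_0(I)|\le2\epsilon.\tag{2.1}$$

The first lemma adapts the testing argument of Schwartz (1965).

LEMMA 2.1. *Let $\mu_{n,\psi}$ be the empirical law of $(\psi-\psi_0)(X_{i-1})$, $1\le i\le n$. Under (1.1), for every $M_n\to\infty$,*
$$\Pi\big(D(G*\mu_{n,\psi},G_0)>M_n\epsilon_n\,\big|\,X_0,\ldots,X_n\big)\to0\quad\text{in probability.}$$

In particular, if $\psi_0$ is known, the rate is $\epsilon_n$ for every $g_0$.

PROOF. Write $Q=G*\mu_{n,\psi}$, and let $\mathbb P_n$ be the empirical law of $e_1,\ldots,e_n$. Under $\mathrm P_f$, the successive conditional probabilities of $\{e_i\in I\}$ add up to $nQ(I)$. Hence
$$\mathrm E_f\exp\{n\lambda\mathbb P_n(I)-n(e^\lambda-1)Q(I)\}\le1,\qquad\lambda\in\mathbb R.$$
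Take $e^\lambda=\sqrt{x/y}$ and use $\lambda\ge1-e^{-\lambda}$. For $0<x<y$ this gives

$$\mathrm P_f\{\mathbb P_n(I)\le x,\ Q(I)\ge y\}\le e^{-n(\sqrt x-\sqrt y)^2}.\tag{2.2}$$

For $x>y$, the same bound holds with both inequalities in the event reversed. Zero values follow by taking limits.

Let $\delta=M_n\epsilon_n/3$. Consider the at most $(n+1)^2$ grid intervals with endpoints among $\pm\infty$ and fixed $k/n$-quantiles of $G_0$, $0<k<n$. Let $\Omega_n$ be the event that $|\sqrt{\mathbb P_n(I)}-\sqrt{G_0(I)}|\le\delta$ for all of them. Let $A_n$ be the random set of $f$ for which $|\sqrt{Q(I)}-\sqrt{G_0(I)}|>2\delta$ for one of them. By (2.2), both $\mathrm P(\Omega_n^c)$ and $\mathrm P_f(\Omega_n,f\in A_n)$ are at most $2(n+1)^2e^{-n\delta^2}$. By Fubini's theorem, so is $\mathrm E[1_{\Omega_n}\int_{A_n}R_n\,d\Pi]$.

For $f$ in the set in (1.1), $\mathrm E(\log R_n)^-\le n\epsilon_n^2+1$, since $\mathrm E(\log R_n)^+\le\mathrm ER_n\le1$. Jensen's and Markov's inequalities give $\mathrm P(I_n<e^{-n\delta^2/2})\to0$. Thus the posterior probability of $A_n$ tends to zero in probability. For $f\notin A_n$, bracketing by grid intervals gives $D(Q,G_0)\le2\delta+\sqrt{2/n}\le3\delta$ for large $n$. □

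The next lemma is the classical compactness argument.

LEMMA 2.2. *Let $G_0$ be continuous and indecomposable. Suppose that $G_k\in\mathcal N_\eta$, that $\mu_k$ has median zero, and that $G_k*\mu_k\to G_0$ weakly. Then $\mu_k\to\delta_0$ weakly and $G_k\to G_0$ uniformly.*

PROOF. Since $G_k(|x|>t)\le2(G_k*\mu_k)(|x|>t)$, the $G_k$ are tight, and hence so are the $\mu_k$. Any pair of subsequential limits factors $G_0$. The first limit is not a point mass, so the second is, and its median is zero. □

THEOREM 2.1. *Let $0<\alpha\le\beta$, $\alpha+\beta<2$ and $r=\min(1,2\alpha/\beta)$. Suppose that $g_0$ vanishes outside $(0,1)$ and*

$$c\le g_0(x)/\{x^{\alpha-1}(1-x)^{\beta-1}\}\le C,\qquad0<x<1.\tag{2.3}$$

*For every $\eta>0$ there is a constant $C'$ such that, for all $G\in\mathcal N_\eta$ and all laws $\mu$,*

$$d(G,G_0)\le C'D(G*\mu,G_0)^r.\tag{2.4}$$

*Consequently, if (1.1) holds and $\Pi(G\in\mathcal N_\eta)=1$, the posterior contracts at rate $\epsilon_n^r$.*

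REMARK 2.1. There is no entropy or summability condition on either $\psi$ or $g$. The densities in the model need not share the support or the poles of $g_0$.

PROOF OF THEOREM 2.1. By Lemma 2.1, it suffices to prove (2.4).

First, $G_0$ is indecomposable. Otherwise it has factors $G$ and $\mu$ whose supports have convex hulls $[0,1-w]$ and $[0,w]$, with $0<w<1$. Multiply the masses that the factors put within $\delta$ of their four endpoints. Pairing left with left and right with right bounds this product below by $c\delta^{\alpha+\beta}$. Pairing left with right bounds it above by
$$G_0[w-\delta,w+\delta]\,G_0[1-w-\delta,1-w+\delta]=O(\delta^2).$$
This is impossible as $\delta\to0$. The rest of the proof makes this argument quantitative.

Let $Z\sim G$ and $S\sim\mu$ be independent, let $Q=G*\mu$, and suppose that $D(Q,G_0)\le\epsilon$. We may assume that $\epsilon$ is small. Call $a$ *admissible* if $\Pr(|S|>a)\le p$ after shifting $S$ and $Z$ by opposite amounts. In Steps 1 and 2, $a$ is admissible, this shift has been made, and

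$$K\epsilon^2\le a^\beta,\qquad a\le1/10.\tag{2.5}$$

The small constant $p\le1/2$ and the large constant $K\ge1$ will depend only on $g_0$. Since $a^\alpha\ge a^\beta$, each argument at the right endpoint also applies at the left endpoint, with $\alpha$ in place of $\beta$.

*Step 1: tail bounds.* Put $U(b)=\Pr(Z>1-b)$. We claim that

$$c_1(b\wedge1)^\beta\le U(b)\le C_1(b\wedge1)^\beta,\qquad b\ge2a.\tag{2.6}$$

The upper bound follows from $U(b)\le2Q(1-b-a,\infty)$ and (2.1).

Choose $c_1$ so that $G_0(1-b/2,\infty)\ge8c_1b^\beta$ for $b\le1$. For large $K$, we then have $Q(1-b/2,\infty)\ge3c_1b^\beta$ when $2a\le b\le1$. As $Q(1/2,\infty)\le U(1)+p$, the lower bound in (2.6) holds for $b\ge1$ if $p$ is small.

Now let $2a\le b<1$, and suppose that the lower bound holds on $[2b,\infty)$. There $U(2s)\le C_2U(s)$, with $C_2=4C_1/c_1$. Also $\int U\,d\mu=Q(1,\infty)\le\epsilon^2$. Splitting the integral at $s=b/2$ and $s=2b$ gives
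$$3c_1b^\beta\le\int U(s+b/2)\,d\mu(s)\le U(b)+pU(3b)+C_2\epsilon^2.$$
The last two terms are each at most $c_1b^\beta$ if $p$ is small and $K$ is large. Induction over dyadic ranges of $b$ proves (2.6).

Since $\Pr(S\ge b)U(b)\le\epsilon^2$, the two endpoints together give

$$\Pr(|S|\ge b)\le C\epsilon^2b^{-\beta},\qquad2a\le b\le1.\tag{2.7}$$

*Step 2: $a/2$ is admissible.* Put $\delta=\theta a$. We choose $\theta\le1/2$ small, then $\zeta\le p/2$ small, and then $K$ large. Take quantiles $s_-\le s_+$ with
$$\Pr(S<s_-)\le\zeta\le\Pr(S\le s_-),\qquad\Pr(S>s_+)\le\zeta\le\Pr(S\ge s_+).$$
By (2.7), both lie in $(-2a,2a)$.

The event $\{Z+S>1-\delta\}$ has probability at least $c\delta^\beta-\epsilon^2$. Remove three parts of it:

- The part with $S\ge2a$ has probability at most $C_2\epsilon^2$, as in Step 1.
- The part with $s_+<S<2a$ has probability at most $\zeta U(3a)\le9C_1\zeta a^\beta$.
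- The part with $Z>1-s_+$ has probability at most $\epsilon^2/\zeta$, because $\Pr(Z>1-s_+)\Pr(S\ge s_+)\le\epsilon^2$.

On what remains, $Z\in A_+=[1-s_+-\delta,1-s_+]$ and $S\in B_+=[s_+-\delta,s_+]$. Put $A_-=[-s_-,-s_-+\delta]$ and $B_-=[s_-,s_-+\delta]$. By the choice of $\zeta$ and $K$,
$$G(A_+)\mu(B_+)\ge c_2\delta^\beta,\qquad G(A_-)\mu(B_-)\ge c_2\delta^\alpha,$$
where $c_2$ does not depend on $\theta$.

Suppose that $w=s_+-s_-$ exceeds $a$. Then $[w-\delta,w+\delta]\subset[a/2,5a]$. Exchange the pairings and use (2.1) and (2.3), with $K\ge1/\theta$. This gives
$$c_2^2(\theta a)^{\alpha+\beta}\le Q[w-\delta,w+\delta]\,Q[1-w-\delta,1-w+\delta]\le C\theta^2a^{\alpha+\beta},$$
with $C$ independent of $\theta$. As $\alpha+\beta<2$, this fails for small $\theta$. Hence $w\le a$. Since $\mu[s_-,s_+]\ge1-p$, the number $a/2$ is admissible.

*Step 3: conclusion.* By Lemma 2.2, $1/10$ is admissible when $\epsilon$ is small enough. Repeating Step 2 shows that $a=(K\epsilon^2)^{1/\beta}$ is admissible. For an interval $I$ of length $t$,
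$$G(I)\le2Q(I+[-a,a])\le C(t+a)^\alpha.$$
Therefore, by (2.7),
$$\|Q-G\|_\infty\le C\int\{(|s|\wedge1)+a\}^\alpha d\mu(s)\le Ca^\alpha+C\epsilon^2\int_{2a}^1b^{\alpha-1-\beta}db\le C(\epsilon^{2\alpha/\beta}+\epsilon).$$
Together with $\|Q-G_0\|_\infty\le2\epsilon$, this proves (2.4). □

An interior zero of the density leads to a different exponent.

THEOREM 2.2. *Let $m\ge2$ be even and $r=\min(1,4/(m+1))$. Let $g_0\in\mathcal S_{m,L}$ be indecomposable, with exactly one zero, of order exactly $m$. Suppose that $\log g_0(x)\sim-\kappa x^2$ as $|x|\to\infty$, for some $\kappa>0$. Then (2.4) holds for all $G\in\mathcal S_{m,L}$ and all $\mu$. Consequently, if (1.1) holds and $\Pi(g\in\mathcal S_{m,L})=1$, the posterior contracts at rate $\epsilon_n^r$.*

PROOF. Place the zero at the origin. It suffices to show that $d(G,G_0)=O(\epsilon^r)$ along any sequence with $D(Q,G_0)\le\epsilon\to0$, where $Q=G*\mu$ and $\mu$ has median zero. Put $\ell=\epsilon^{2/(m+1)}$. By (2.1),

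$$Q[-\ell,\ell]\le C\ell^{m+1}.\tag{2.8}$$

We use the Landau-Kolmogorov inequality
$$\|F^{(j)}\|_\infty\le C\|F\|_\infty^{1-j/(m+2)}\|F^{(m+2)}\|_\infty^{j/(m+2)},\qquad 0<j<m+2.$$
With $F=G$, it bounds $g$ and $g'$ uniformly, so Lemma 2.2 applies. With $F=G-G_0$, it then gives $g^{(m)}\to g_0^{(m)}$ uniformly. Hence, eventually, $g^{(m)}\ge c$ on a fixed interval $J=[-3b,3b]$.

*Step 1: the part of $\mu$ near zero.* There are points $z_1,\ldots,z_m\in J$, depending on $g$, such that

$$g(x)\ge\frac c{(m+1)!}\prod_{j=1}^m|x-z_j|,\qquad x\in J.\tag{2.9}$$

We prove this by a variant of the divided difference argument for sublevel sets (Carbery et al., 1999). For $\zeta>0$, let the $z_j$ maximize $\prod_{i<j}|z_i-z_j|/\prod_i(g(z_i)+\zeta)$ over $J^m$. For $x\in J$ distinct from them, the divided difference of $g+\zeta$ at $x,z_1,\ldots,z_m$ is at least $c/m!$. By maximality, each of its $m+1$ terms has absolute value at most $(g(x)+\zeta)/\prod_j|x-z_j|$. Letting $\zeta\to0$ along a subsequence proves (2.9).

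Fix $|s|\le2b$. On a subset of $[-\ell,\ell]$ of measure at least $\ell$, we have $|x-s-z_j|\ge\ell/(2m)$ for every $j$. On that subset, $\ell+|s+z_j|\le(4m+1)|x-s-z_j|$. Thus (2.8) and (2.9) give
$$\int_{|s|\le2b}\prod_{j=1}^m(1+|s+z_j|/\ell)\,d\mu(s)\le C.$$
Since $\mu[-2b,2b]\to1$, some $s_0$ satisfies $|s_0+z_j|\le C\ell$ for all $j$. Keeping two factors of the product, we obtain $\int_{|s|\le2b}(s-s_0)^2d\mu(s)\le C\ell^2$.

The same bound holds with $s_0$ replaced by the conditional mean of $\mu$ on $[-2b,2b]$, which tends to zero. Subtract this mean from $\mu$ and add it to $G$. A second order Taylor expansion of $G$ then yields

$$\Delta:=\|G-G_0\|_\infty\le2\epsilon+C\ell^2+\mu(|s|>b),\tag{2.10}$$

and $\Delta\to0$.

*Step 2: the rest of $\mu$.* We may assume that $\Delta\ge\max(\epsilon,\ell^2)$. Then $\ell^m\le\Delta^{4/3}$: for $m=2$ we have $\ell^2=\epsilon^{4/3}$, and for $m\ge4$ we have $\ell^m\le\Delta^2$.

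Let $t$ be the largest number for which both $G_0(-\infty,-t)$ and $G_0(t,\infty)$ are at least $2\Delta$. Then $\kappa t^2\sim\log(1/\Delta)$, and the corresponding tails of $G$ are at least $\Delta$. Hence
$$\mu(|s|>t/2)\le\Delta^{-1}Q(|x|>3t/2)\le\Delta^{5/4+o(1)}+4\epsilon.$$

On $b/2\le|x|\le t/2+1$ we have $g_0\ge\Delta^{1/4+o(1)}$. The same holds for $g$, because the Landau-Kolmogorov inequality gives $\|g-g_0\|_\infty\le C\Delta^{3/4}$. By (2.8),
$$\mu(b<|s|\le t/2)\le\ell^m\Delta^{-1/4+o(1)}\le\Delta^{13/12+o(1)}.$$
So (2.10) becomes $\Delta\le6\epsilon+C\ell^2+o(\Delta)$, and $\Delta=O(\epsilon^r)$. □

The next theorem turns approximate factorizations into slow posteriors. Its prior uses random bumps to imitate noise. Related data-tracking constructions appear in Diaconis and Freedman (1993) and Barron et al. (1999).

THEOREM 2.3. *Let $\psi_0$ be arbitrary. Suppose that some compactly supported $C^\infty$ density $v$ satisfies $v\le Cg_0$ and $\|v\|_\infty<\|g_0\|_\infty\le\infty$. Let $0\le r\le1$, $0<\rho\le1$ and $\eta>0$. Suppose that for all small $\epsilon$ there are laws $G_\epsilon\in\mathcal N_\eta$ and $\mu_\epsilon$ such that $G_\epsilon*\mu_\epsilon$ has a density $q_\epsilon$ and*

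$$\int g_0(g_0/q_\epsilon)^\rho\le1+C\epsilon^2,\qquad d(G_\epsilon,G_0)\ge c\epsilon^r.\tag{2.11}$$

*Let $\epsilon_n=n^{-\gamma}$ with $0<\gamma<1/2$, and let $0<p<1$. Then there is a product prior $\Pi=\Gamma\times\Lambda$ for $(\psi,g)$, satisfying (1.1), such that*

(i) *$\Gamma\{\psi_0\}\ge p$, and $\psi-\psi_0$ is $C^\infty$ almost surely;*

(ii) *$\Lambda$ is concentrated on countably many densities in some $\mathcal N_{\eta'}$;*

(iii) *$\Pi(d(G,G_0)\ge c'\epsilon_n^r|X_0,\ldots,X_n)\to1$ a.s., for some $c'>0$.*

*If $G_\epsilon\in\mathcal S_{m,L}$ and $g_0\in\mathcal S_{m,L'}$ with $L'<L$, then $\Lambda$ may be concentrated on $\mathcal S_{m,L}$. For $r=1$, laws $G_\epsilon,\mu_\epsilon$ as required exist whenever $v$ does, also in this smooth case.*

PROOF. *Step 1: densities that are rejected for every $\psi$.* By Lebesgue's differentiation theorem, some interval $I$ has $G_0(I)>|I|\,\|v\|_\infty$. Translate $I$ so as to maximize $G_0(I)$. Put $v_t=(1-t)g_0+tv$ for $t\le1/2$. For some $c_0>0$,

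$$\int g_0^2/v_t\le1+Ct^2,\qquad\sup_aV_t(I+a)\le G_0(I)-c_0t.\tag{2.12}$$

In particular, $G_\epsilon=V_\epsilon$ and $\mu_\epsilon=\delta_0$ satisfy (2.11) with $r=\rho=1$. In the smooth case, $v_t\in\mathcal S_{m,L}$ for small $t$. This proves the last assertion.

By (2.12), every mixture of shifts of $v_t$ is at total variation distance at least $c_0t$ from $g_0$. Its Hellinger affinity with $g_0$ is therefore at most $e^{-c_0^2t^2/2}$. For any $\Gamma$, put $Y_n(t)=\int R_n(\psi,v_t)\,d\Gamma(\psi)$. Then $Y_{n+1}(t)$ is $Y_n(t)$ times the ratio of such a mixture to $g_0$, evaluated at $e_{n+1}$. Successive conditioning, as in Theorem 2.3 of Ghosal and Tang (2006), gives

$$\mathrm EY_n(t)^{1/2}\le e^{-nc_0^2t^2/2}.\tag{2.13}$$

*Step 2: the prior.* Decrease $\eta$ so that $G_0,V\in\mathcal N_\eta$. Replace $G_\epsilon$ and $\mu_\epsilon$ by
$$(1-\epsilon^2)\,G_\epsilon*N(0,h)+\epsilon^2G_0\qquad\text{and}\qquad(1-\epsilon^2)\mu_\epsilon+\epsilon^2\delta_0.$$
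Their convolution has density at least $(1-\epsilon^2)^2q_\epsilon*N(0,h)+\epsilon^4g_0$. By dominated convergence and the uniform continuity of $G_0$, (2.11) persists, with new constants, if $h=h(\epsilon)$ is small enough. After rescaling $\epsilon$, we may thus assume that $G_\epsilon$ has a density $g_\epsilon$ and that $C=1$ in (2.11).

Put $b_j=j\epsilon_j^2=j^{1-2\gamma}$. Fix a small $\theta>0$ such that $\int g_0\log(g_0/v_{\theta\epsilon_j})\le\epsilon_j^2$ for all $j$, as (2.12) permits. A small $\delta\le\rho/2$ will be chosen below. For $j\ge1$, let $\Lambda$ give weight $e^{-b_j/2}$ to $v_{\theta\epsilon_j}$ and weight $e^{-\delta b_j}$ to $g_{\delta\epsilon_j}$, all divided by the finite total weight.

Choose $\ell_j>0$ so that $G_0$ gives mass at most $j^{-4}$ to every interval of length $2\ell_j$. Let $\chi_j$ be a $C^\infty$ function supported in $(0,1)$ and equal to one on a set of measure at least $1-1/(2j)$. Let $\Gamma_j$ be the law of
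$$\psi(x)=\psi_0(x)+\sum_{k\in\mathbb Z}\xi_k\,\chi_j(x/\ell_j-k-\Theta),$$
where the $\xi_k$ are i.i.d. from $\mu_{\delta\epsilon_j}$ and $\Theta$ is an independent uniform variable on $[0,1]$. Set
$$\Gamma=p\,\delta_{\psi_0}+(1-p)\sum_{j\ge1}\frac{\Gamma_j}{j(j+1)}.$$
Then (i), (ii) and the assertion about $\mathcal S_{m,L}$ hold. The atom at $(\psi_0,v_{\theta\epsilon_n})$ gives (1.1).

*Step 3: the denominator.* Let $E_n$ be the event that $X_0,\ldots,X_{n-1}$ are pairwise more than $\ell_n$ apart. Then $\mathrm P(E_n^c)\le n^{-2}$. On $E_n$, no two of these points meet the same bump of $\Gamma_n$. With $\Theta$-probability at least $1/2$, all of them lie where a bump equals one. Integrating out the $\xi_k$ gives, on $E_n$,

$$\int\prod_{i=1}^ng_{\delta\epsilon_n}(X_i-\psi(X_{i-1}))\,d\Gamma_n(\psi)\ge\frac12\prod_{i=1}^nq_{\delta\epsilon_n}(e_i).\tag{2.14}$$

By (2.11), $\mathrm E\prod_i(g_0/q_{\delta\epsilon_n})^\rho(e_i)\le e^{\delta^2b_n}$. By Markov's inequality and the Borel-Cantelli lemma, this product is eventually at most $e^{2\delta^2b_n}$ a.s. Since $2\delta^2/\rho\le\delta$, we obtain $I_n\ge e^{-3\delta b_n}$ for all large $n$ a.s.

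*Step 4: the numerators.* Let $N_n$ be the contribution of all the $v_{\theta\epsilon_j}$ to $I_n$. Apply (2.13) and split the sum at $j=n$:
$$\mathrm EN_n^{1/2}\le C\sum_j\exp(-b_j/4-nc_0^2\theta^2\epsilon_j^2/2)\le Ce^{-c_3b_n},$$
where $c_3>0$ does not depend on $\delta$. Hence $N_n\le e^{-c_3b_n}$ eventually a.s. Choose $\delta<c_3/3$, so that $N_n/I_n\to0$ a.s.

Let $A^{1-2\gamma}=10$. The contribution of the $g_{\delta\epsilon_j}$ with $j>An$ has expectation at most $C\sum_{j>An}e^{-\delta b_j}\le Ce^{-5\delta b_n}$. It is thus eventually below $e^{-4\delta b_n}$ a.s., which is also negligible.

The posterior therefore concentrates on the $g_{\delta\epsilon_j}$ with $j\le An$. Each of these is at distance at least $c(\delta A^{-\gamma}\epsilon_n)^r$ from $G_0$. □

The same exponent limits non-Bayesian procedures.

COROLLARY 2.1 (Confidence sets). *Assume the conditions of Theorem 2.3. Let the random set $\mathcal C_n$ satisfy $\mathrm P_f(G\in\mathcal C_n)\ge0.9$ whenever $\psi-\psi_0$ is $C^\infty$ and $G\in\mathcal N_{\eta'}$ (or $G\in\mathcal S_{m,L}$ in the smooth case). Then, for large $n$, $\mathcal C_n$ has $d$-diameter at least $cn^{-r/2}$ with probability at least $1/2$.*

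PROOF. Take $\epsilon=\delta/\sqrt n$, and let $\mathrm P_1$ be the law of the data under $(\psi_0,q_\epsilon)$. The argument for (2.14), applied to $g_\epsilon$ and $\mu_\epsilon$, gives $\mathrm P_1(E_n,G_\epsilon\notin\mathcal C_n)\le0.2$. By Jensen's inequality, the Kullback-Leibler divergence of P from $\mathrm P_1$ is at most $\delta^2/\rho$. For small $\delta$, their total variation distance is thus at most $0.1$. So $\mathcal C_n$ contains both $G_0$ and $G_\epsilon$ with probability at least $0.6-n^{-2}$. □

## 3 Applications

In each example, a density $v$ as in Theorem 2.3 exists, because $g_0$ is continuous and positive on an open interval and is either unbounded or positive on a half-line. In each construction with $r>0$, we have $\mu_\epsilon\to\delta_0$ and $q_\epsilon\to g_0$ in $L_1$. Hence $G_\epsilon\to G_0$ uniformly, and $G_\epsilon\in\mathcal N_\eta$ for some $\eta$ and all small $\epsilon$.

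EXAMPLE 3.1. Let $g_0$ be the beta$(\alpha,\beta)$ density, with $\alpha\le\beta$ and $\alpha+\beta<2$. We show that *the rate in Theorem 2.1 is attained*, in the sense of Theorem 2.3(iii). The case $r=1$ is part of that theorem, so assume that $2\alpha<\beta$.

The idea is to move the pole at zero into a gamma factor, at the cost of a small change near one. For small $a>0$, put
$$w(x)=\begin{cases}(1-x)^{\beta-1},&0\le x\le1-a,\\ a^{\beta-1}e^{-(x-1+a)/a},&x>1-a.\end{cases}$$
Let $q(x)=x^{\alpha-1}w(x)/Z_a$ on $(0,\infty)$. The normalizer satisfies $Z_a\le B(\alpha,\beta)+Ca^\beta$. Take $\rho=\beta/2$, so that $(\beta-1)(1+\rho)>-1$. Splitting the integral at $1-a$ gives
$$\int g_0(g_0/q)^\rho\le\Big(\frac{Z_a}{B(\alpha,\beta)}\Big)^\rho\Big(1+Ca^\beta\int_0^1u^{(\beta-1)(1+\rho)}du\Big)\le1+Ca^\beta.$$

We factor $q$ by Abel inversion. Since $\beta<2$, the function $W(x)=e^{x/a}w(x)$ is non-decreasing, with $W(0)=1$. Let $k_s(x)=x_+^{s-1}/\Gamma(s)$, where $\Gamma(\cdot)$ is the gamma function, so that $k_s*k_t=k_{s+t}$. For $x>0$,
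$$H(x):=\{k_{1-\alpha}*(k_\alpha W)\}(x)=\frac1{B(\alpha,1-\alpha)}\int_0^1t^{\alpha-1}(1-t)^{-\alpha}W(xt)\,dt.$$
Thus $H$ is the distribution function of a positive measure $dH$ on $[0,\infty)$ with a unit atom at zero. Convolving with $k_\alpha$ gives $k_1*(k_\alpha W)=k_1*k_\alpha*dH$, and so $k_\alpha W=k_\alpha*dH$ almost everywhere.

Multiplying by $e^{-x/a}$ shows that $q$ is the density of $G*\mu$. Here $\mu$ is the gamma law with shape $\alpha$ and scale $a$, and
$$dG(x)=\Gamma(\alpha)Z_a^{-1}a^\alpha e^{-x/a}\,dH(x).$$
This positive measure has mass one, since $q$ and $\mu$ do. It has an atom of size at least $ca^\alpha$, while $G_0$ is continuous. Hence $d(G,G_0)\ge ca^\alpha$, and (2.11) holds with $\epsilon^2=a^\beta$ and $r=2\alpha/\beta$.

In particular, every exponent in $(0,1]$ is the exact worst-case exponent for some beta density.

Theorem 2.1 does not extend to any pair with $\alpha+\beta>2$. The average of two independent beta$(\alpha/2,\beta/2)$ variables then has a density satisfying (2.3). This exact factorization gives (2.11) with $r=0$.

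EXAMPLE 3.2. Let $\phi_\tau$ be the $N(0,\tau)$ density, and let $\phi=\phi_1$. Let $g_0(x)=x^m\phi(x)/c_m$, where $m\ge2$ is even and $c_m=(m-1)!!$. Fix $L>\|g_0^{(m+1)}\|_\infty$.

We recall why $g_0$ is indecomposable. Factors of an entire characteristic function of order two are entire of order at most two (Linnik and Ostrovskii, 1977). Here they have finitely many zeros. By Hadamard's theorem, Hermitian symmetry and boundedness, each non-degenerate factor has a density that is a polynomial times a normal density. The convolution of two such densities is continuous and strictly positive, whereas $g_0(0)=0$.

Thus Theorem 2.2 applies. We show that *its rate is attained*. For $m=2$ we have $r=1$, so let $m\ge4$.

Let $H_m$ be the monic Hermite polynomial for the weight $\phi$, and let $h_m=-\min H_m>0$. For small $\tau$, put $\sigma^2=\tau(1-\tau)$ and $\lambda=h_m\sigma^m(1-\tau)^{-m}$, and define
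$$g(z)=\frac{\sigma^m\{H_m(z/\sigma)+h_m\}}{(1-\tau)^m(c_m+\lambda)}\,\phi_{1-\tau}(z)\ge0.$$
The identities
$$\phi_{1-\tau}(z)\phi_\tau(x-z)=\phi(x)\phi_{\sigma^2}(z-(1-\tau)x),\qquad\int\sigma^mH_m(z/\sigma)\phi_{\sigma^2}(z-y)\,dz=y^m$$
give
$$q(x):=(g*\phi_\tau)(x)=\frac{(x^m+\lambda)\phi(x)}{c_m+\lambda}.$$
So $g$ is a density. As $\tau\to0$, each derivative of $g$ converges uniformly to that of $g_0$. Hence $g\in\mathcal S_{m,L}$ for small $\tau$. Moreover,
$$\int\frac{g_0^2}q=\frac{c_m+\lambda}{c_m^2}\Big(c_m-\lambda+\lambda^2\int\frac{\phi(x)\,dx}{x^m+\lambda}\Big)\le1+C\lambda^{1+1/m}\le1+C\tau^{(m+1)/2}.$$

Uniformly on the line, $Q=G+\tau g'/2+o(\tau)$ and $Q=G_0+O(\tau^2)$. Therefore $G=G_0-\tau g_0'/2+o(\tau)$. Suppose that $\|G(\cdot+a)-G_0\|_\infty=o(\tau)$ along some sequence of $\tau$ and $a$. Then $a=O(\tau)$, and $ag_0-\tau g_0'/2=o(\tau)$ uniformly. This is impossible, since $g_0$ and $g_0'$ are linearly independent. So $d(G,G_0)\ge c\tau$, and (2.11) holds with $\rho=1$, $\epsilon^2=\tau^{(m+1)/2}$ and $r=4/(m+1)$.

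EXAMPLE 3.3. For $g_0(x)=x^2\phi(x)$, Theorem 2.2 gives the full rate $\epsilon_n$. We show that *if $\mathcal S_{2,L}$ is replaced by $\mathcal N_\eta$ with $\eta$ small, no rate faster than $\epsilon_n^{1/3}$ can be guaranteed*.

Let $\mu$ be the law of the sum of three independent uniform variables on $[-a/2,a/2]$. Its density $B$ is the quadratic B-spline. Its characteristic function has triple zeros at the non-zero multiples of $2\pi/a$. By Poisson summation, for every $x$ the weights $aB(x-y)$, $y\in a(\mathbb Z+1/2)$, form a probability distribution with mean $x$ and variance $a^2/4$.

The function
$$u(y)=(y^2-a^2/4)\,\phi(y)\,e^{a^2(5-y^2)/8}$$
is non-negative on this lattice. Let $G$ put mass $au(y)/Z_a$ at each lattice point $y$, where $Z_a$ is the normalizer. Then $G*\mu$ has density $q=\tilde q/Z_a$, with $\tilde q(x)=\sum_yaB(x-y)u(y)$.

By Taylor's formula, $\tilde q(x)$ differs from $u(x)+a^2u''(x)/8$ by at most $Ca^3\sup_{|y-x|\le3a/2}|u'''(y)|$, and $u'''$ is odd. Since $g_0''(x)=(2-5x^2+x^4)\phi(x)$, expansion in $a^2$ gives $u+a^2u''/8=g_0+O(a^4e^{-0.45x^2})$. Also $\sum_yaB(x-y)(y^2-a^2/4)=x^2$, with non-negative terms. Hence, for small $a$,
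$$|\tilde q(x)-g_0(x)|\le Ca^3(|x|+a)e^{-0.45x^2},\qquad\tilde q(x)\ge cx^2e^{-0.55x^2}.$$

These bounds show that the integral of $(\tilde q-g_0)^2/\tilde q$ over $|x|>a^2$ is $O(a^6)$. On $|x|\le a^2$, the integrand is at most $\tilde q+g_0^2/\tilde q=O(a^4)$. Therefore
$$\int g_0^2/q=Z_a\{2-Z_a+O(a^6)\}\le1+Ca^6.$$
The atoms of $G$ near $y=1$ have size at least $ca$, so $d(G,G_0)\ge ca$. Thus (2.11) holds with $\rho=1$, $\epsilon=a^3$ and $r=1/3$. This is only a lower bound, and the exact rate over $\mathcal N_\eta$ for this density is left open.

## References

BARRON, A., SCHERVISH, M. and WASSERMAN, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.*, **27**, 536–561.

BUTUCEA, C. and MATIAS, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli*, **11**, 309–340.

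CARBERY, A., CHRIST, M. and WRIGHT, J. (1999). Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.*, **12**, 981–1015.

DELAIGLE, A. and HALL, P. (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. *J. Roy. Statist. Soc. B*, **78**, 231–252.

DIACONIS, P. and FREEDMAN, D. (1993). Nonparametric binary regression: a Bayesian approach. *Ann. Statist.*, **21**, 2108–2137.

GHOSAL, S. and TANG, Y. (2006). Bayesian consistency for Markov processes. *Sankhyā*, **68**, 227–239.

GHOSAL, S. and VAN DER VAART, A.W. (2007). Convergence rates of posterior distributions for noniid observations. *Ann. Statist.*, **35**, 192–223.

LINNIK, YU.V. and OSTROVSKII, I.V. (1977). *Decomposition of Random Variables and Vectors.* American Mathematical Society, Providence.

MARTIN, R. and HONG, L. (2012). On convergence rates of Bayesian predictive densities and posterior distributions. arXiv:1210.0103.

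SCHWARTZ, L. (1965). On Bayes procedures. *Z. Wahrscheinlichkeitstheorie und Verw. Gebiete*, **4**, 10–26.

WALKER, S.G. (2004). New approaches to Bayesian consistency. *Ann. Statist.*, **32**, 2028–2043.

XING, Y. (2008). Convergence rates of posterior distributions for observations without the iid structure. arXiv:0811.4677.
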